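# The Cost of Two Gains: Stabilization by Every Capable Coalition of Strongly Coupled Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent in a decentralized control system is exposed to network attacks while it is online. Griffioen, Romagnoli, Krogh, and Sinopoli let agents go offline using two observer gains per agent, but guarantee that the estimation error shrinks only when all $N$ agents are online together. We study the cost of letting any capable coalition replace the full network, where capable means connected, jointly stabilizable, and jointly detectable. One coalition is online at a time. We keep their architecture: linear controllers whose entire states are coupled by a scalar gain, which may be any sufficiently large number. On the complete graph, we give a second-order plant for which two-gain controllers of order $d$ and fixed-point word length $b$ need $d^2(b+\log N)=\Omega(N)$. At any fixed order, real gains must be exponentially large in $N$. For a fixed $n\times n$ state matrix and finitely many channel types, a construction valid on every graph matches the first bound at orders from $6n$ to about $\sqrt{N/\log N}$. On the complete graph, with gains selected by a common function of the number of online neighbors, $\Theta(\log N)$ gains per agent are sufficient, and in the worst case necessary, for bounded order and polynomially bounded gains. The lower bounds combine sunflower theorems with Landau's theorem on omitted values.

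## I. Introduction

The agents controlling a physical plant often need a network to combine their measurements. The same network gives an attacker a route into each agent's software. It is therefore useful to keep agents offline, and to be able to withdraw a particular agent for as long as it is under suspicion or repair. When sensors and actuators are redundant, a small group of agents may have everything needed to stabilize the plant while the others stay offline.

Existing connection protocols do not guarantee that such a group suffices. The protocol in [2] uses $2^N-1$ observer gains on a complete graph. Griffioen, Romagnoli, Krogh, and Sinopoli [1] reduce this to two gains per agent, one for offline and one for online operation, and allow any connected graph. They guarantee decrease of the estimation error only when all $N$ agents are online. Wei, Cheng, Clark, and Sinopoli [3] add a safety guarantee with the same observer, and their recovery condition also requires every agent to be online.

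In distributed control, time-invariant stabilizing controllers are known for a given set of agents on a strongly connected graph [4]. The closest work to ours is that of Kim, Lee, and Shim [5], whose agents may join and leave as long as connectivity, controllability, and observability are preserved. Their gains are recomputed online, and their estimate of the network size uses a special agent that must stay connected. We know of no earlier time-invariant design that serves every capable coalition, and of no lower bound for such designs.

This article gives both. We retain the architecture of [1], including its sufficiently large scalar coupling gain, but allow any controller order and any gain matrices. The contributions are the following.

1. On the complete graph, for one second-order plant, two-gain controllers of order $d$ and word length $b$ that serve every capable coalition satisfy $d^2(b+\log N)\ge\lfloor N/2\rfloor/200$. No retuning of the observer in [1] with real gains of subexponential magnitude serves every capable coalition (Theorem 1).
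2. For every $n$-dimensional plant and every graph, two gains and order $6n$ suffice. For a fixed state matrix and finitely many channel types, order $3(r+1)n$ suffices with word length $O(N/r^2+\log N)$. This matches the lower bound along the whole range $1\le r\le\sqrt{N/\log N}$ (Theorem 2).
3. On the complete graph with a common gain schedule, the worst-case number of gains needed for bounded order and polynomial magnitude is $\Theta(\log N)$ (Theorem 3).
4. These results concern one online coalition at a time. Within this architecture that restriction cannot be dropped in general (Theorem 4).

Several ingredients are borrowed. Averaged dynamics and the additivity of Bass's Lyapunov equation are used as in [5]. That anonymous networks see only proportions is familiar from [6]. Gain margin limits due to unstable poles and zeros go back to [7], and omitted-value theorems were applied to the simultaneous stabilization of three plants in [8]. Using sunflowers to find disjoint sets with equal sums is classical [9].

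Section II describes the model. Section III proves the bounds, Section IV works through an example, and Section V lists the questions that remain.

## II. Problem Formulation

### A. Preliminaries

We write $[r]=\{1,\dots,r\}$, $\log$ for the base-2 logarithm, and $\|\cdot\|$ for the spectral norm. When a set $S$ of agents is understood, $\langle Z_i\rangle=|S|^{-1}\sum_{i\in S}Z_i$. A matrix $M$ is *$\Gamma$-stable* if it is Hurwitz and $\|(sI-M)^{-1}\|\le\Gamma$ whenever $\operatorname{Re}s\ge0$.

A *$p$-sunflower* consists of $p$ distinct sets whose pairwise intersections all equal one set, the core. Removing the core leaves $p$ disjoint *petals*. We use four published results.

- **(F1)** [10, Theorem 3]. A family of subsets of $[\nu]$ with no 3-sunflower has at most $3(\nu+1)\sum_{k\le\nu/3}\binom{\nu}{k}\le3(\nu+1)(3/2^{2/3})^\nu$ members.
- **(F2)** [11], improving [12]. There is an absolute constant $c_*$ such that, for $p,t\ge2$, every family of at least $(c_*p\log t)^t$ sets of cardinality $t$ contains a $p$-sunflower.
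- **(F3)** Landau's theorem with Hempel's constant [13]. If $\phi$ is holomorphic on the unit disc and omits $0$ and $1$, then $|\phi'(0)|\le2|\phi(0)|\,\big(\big|\ln|\phi(0)|\big|+4.38\big)$.
- **(F4)** [14]. If $R$ has full row rank, then $DR^T(RDR^T)^{-1}$ is bounded over all positive definite diagonal $D$. By continuity the bound extends to nonnegative diagonal $D$ with $RDR^T$ invertible.

### B. System Model

The plant has $N\ge2$ agents and is given by
$$
\dot x=Ax+\sum_{i=1}^NB_iu_i+w,\qquad y_i=C_ix+v_i, \tag{1}
$$
where $x\in\mathbb R^n$ and the disturbances $w,v_i$ are bounded. The pair $(B_i,C_i)$ is the *channel type* of agent $i$. For asymptotic upper bounds we fix $A$ and a finite set $\mathcal T$ of types and let $N$ grow. Any single plant is covered by taking $\mathcal T$ to be its own set of types.

The agents are the vertices of an undirected connected graph $\bar{\mathcal G}$. We set $a_{ij}=1$ if $i$ and $j$ are adjacent and both online, and $a_{ij}=0$ otherwise. We write $l_{ii}=\sum_ja_{ij}$.

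### C. Controllers

A controller of *order* $d$ with $m+1$ *gains* has the form
$$
\dot z_i=F_i^{\sigma(l_{ii})}z_i+G_i^{\sigma(l_{ii})}y_i+\eta\sum_{j}a_{ij}(z_j-z_i),\qquad u_i=K_i^{\sigma(l_{ii})}z_i, \tag{2}
$$
where $z_i\in\mathbb R^d$. The schedule $\sigma:\{0,\dots,N-1\}\to\{0,\dots,m\}$ is common to all agents and vanishes exactly at $0$. The matrices are otherwise arbitrary. They may differ between agents and may be designed with full knowledge of the plant and the graph.

A *two-gain* controller has $m=1$. The scheme of [1] is the two-gain controller with $d=n$ and online matrices
$$
F_i^1=A+\sum_jB_jK_j-NL_iC_i,\qquad G_i^1=NL_i,\qquad K_i^1=K_i. \tag{3}
$$

### D. Problem Formulation

**Definition 1.** A *coalition* is a set $S$ of at least two agents that induces a connected subgraph of $\bar{\mathcal G}$. It is *capable* if (1) is stabilizable from the inputs of $S$ and detectable from the outputs of $S$.

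**Definition 2.** The controller (2) is *universal* if there is an $\eta_0$ such that, for every $\eta\ge\eta_0$ and every capable $S$, the closed-loop matrix is Hurwitz when exactly the agents in $S$ are online.

The quantifier on $\eta$ follows the design procedure of [1] and [5], where the other gains are chosen first and any sufficiently large $\eta$ is then acceptable.

**Definition 3.** The controller has *word length* $b\in\mathbb N$ if all entries of its online matrices lie in $2^{-b}\mathbb Z\cap[-2^b,2^b]$. Its *size* is
$$
\Sigma=md^2(b+\log N).
$$

This is a fixed-point word length, so it measures the dynamic range of the gains. Our problem is to determine whether universal controllers exist and how small they can be.

## III. Universal Controllers

### A. Strong Coupling

Let exactly the coalition $S$ be online, and drop the superscripts from the matrices then in use. Let $M_S(\eta)$ be the state matrix of the plant together with the controllers in $S$. Define the *averaged matrix*
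$$
M_S=\begin{bmatrix}A&\sum_{i\in S}B_iK_i\\ \langle G_iC_i\rangle&\langle F_i\rangle\end{bmatrix}. \tag{4}
$$
The network averages the controllers, whereas the plant adds their inputs. This mismatch drives all our bounds. Lemma 1 records the standard relation between the two matrices.

**Lemma 1.** As $\eta\to\infty$, $n+d$ eigenvalues of $M_S(\eta)$ converge to those of $M_S$, and the real parts of the others tend to $-\infty$.

*Proof.* Decompose the controller states into their average and their components along the remaining Laplacian eigenvectors of the induced subgraph. Then $M_S(\eta)$ becomes
$$
\begin{bmatrix}M_S&*\\ *&*-\eta(\Lambda^+\otimes I_d)\end{bmatrix},
$$
where $\Lambda^+\succ0$ is diagonal and the starred blocks do not depend on $\eta$. Its characteristic polynomial divided by $\det(\eta\Lambda^+\otimes I_d)$ converges coefficientwise to that of $M_S$, which gives the first claim. The second follows because the displayed matrix divided by $\eta$ converges to $\operatorname{diag}(0,-\Lambda^+\otimes I_d)$. ∎

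### B. Lower Bound for Two Gains

All our lower bounds use
$$
A=\begin{bmatrix}0&1\\0&10\end{bmatrix},\quad B_\circ=\begin{bmatrix}0\\1\end{bmatrix},\quad C_\circ=\begin{bmatrix}-9&1\end{bmatrix},\qquad C_\circ(sI-A)^{-1}B_\circ=\frac{s-9}{s(s-10)}. \tag{5}
$$
Each agent has a scalar input and output and is a *sensor* of type $(0,C_\circ)$, an *actuator* of type $(B_\circ,0)$, or a *relay* of type $(0,0)$. A coalition is capable exactly when it contains a sensor and an actuator.

No offline agent closes a loop around this plant. The closed-loop matrix is therefore block triangular with $M_S(\eta)$ as a diagonal block, whatever the offline gains are.

Lemma 2 shows that no controller tolerates three well-separated loop gains on this plant.

**Lemma 2.** Let $F\in\mathbb R^{d\times d}$, $G\in\mathbb R^{d\times1}$, and $K\in\mathbb R^{1\times d}$, and let
$$
M(k)=\begin{bmatrix}A&kB_\circ K\\ GC_\circ&F\end{bmatrix}.
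$$
If $0<2k_1\le k_2$ and $k_3-k_2\ge k_2-k_1$, then one of $M(k_1),M(k_2),M(k_3)$ has an eigenvalue with real part greater than $1$.

*Proof.* The characteristic polynomial of $M(k)$ is
$$
\chi_k(s)=s(s-10)\det(sI-F)-k(s-9)K\operatorname{adj}(sI-F)G. \tag{6}
$$
It is affine in $k$, so $\chi_{k_2}=t\chi_{k_1}+(1-t)\chi_{k_3}$ with $t=(k_3-k_2)/(k_3-k_1)\in[1/2,1)$.

Suppose none of the three polynomials vanishes in $\operatorname{Re}s>1$. Then $\phi=t\chi_{k_1}/\chi_{k_2}$ is holomorphic there and omits $0$ and $1$. By (6),
$$
\phi(9)=t,\qquad\phi(10)=tk_1/k_2\le t/2.
$$
Since $\phi$ is real and continuous on $[9,10]$, it stays in $(0,1)$ on that interval.

For $s\in[9,10]$, apply (F3) to $z\mapsto\phi\big(1+(s-1)\frac{1+z}{1-z}\big)$. This gives
$$
(s-1)|\phi'(s)|\le\phi(s)\,(4.38-\ln\phi(s)).
$$
Thus $\psi=4.38-\ln\phi$ satisfies $|\psi'|\le\psi/(s-1)$, and integration yields $\psi(10)/\psi(9)\le9/8$.

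On the other hand, $\psi(9)\le4.38+\ln2<5.08$ and $\psi(10)\ge\psi(9)+\ln2$. Hence $\psi(10)/\psi(9)>1+0.69/5.08>9/8$, a contradiction. ∎

Call online gains for (5) *admissible* if no capable $S$ gives $M_S$ an eigenvalue with real part greater than $1$. Lemma 3 lets us treat fixed-point and real gains together, without assuming a stability margin.

**Lemma 3.** A universal controller for (5) has admissible gains. If its online gains are real with entries bounded in magnitude by $H\ge2$, then rounding them gives admissible gains of word length $O(d\log(NdH))$, with an absolute implied constant.

*Proof.* Let $S$ be capable. By Lemma 1, $M_S$ has no eigenvalue with positive real part. This proves the first claim.

For the second, (4) gives $\|M_S\|\le\Gamma:=12NdH$. In a unitary triangularization of $M_S$, the strictly triangular part has norm at most $2\Gamma$. If $\operatorname{Re}s\ge1$, every eigenvalue is at distance at least $1$ from $s$, so
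$$
\|(sI-M_S)^{-1}\|\le\sum_{j=0}^{d+1}(2\Gamma)^j\le(2\Gamma)^{d+2}.
$$
Rounding the gains to multiples of $2^{-b}$ changes $M_S$ by at most $\Gamma2^{-b}$ in norm. For $b=\lceil(d+3)\log(2\Gamma)\rceil$, the product of these two bounds is at most $1/2$. Hence no eigenvalue enters $\operatorname{Re}s\ge1$. The rounded entries are at most $2^b$ in magnitude. ∎

Theorem 1 shows that a small controller cannot avoid the three loop gains of Lemma 2, however its matrices vary from agent to agent.

**Theorem 1.** Suppose $\bar{\mathcal G}$ contains $\nu\ge1$ disjoint coalitions $T_1,\dots,T_\nu$, every two of which are joined by an edge. In the plant (5), give each $T_j$ one sensor and one actuator, and make all other agents relays. Then every universal two-gain controller of order $d$ and word length $b$ satisfies
$$
d^2(b+\log N)\ge\nu/200. \tag{7}
$$
If instead its online gains are real with entries bounded by $H\ge2$, then
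$$
d^3\log(NdH)\ge c\,\nu \tag{8}
$$
for an absolute constant $c>0$. On the complete graph one may take $\nu=\lfloor N/2\rfloor$.

*Proof.* We prove (7) for all admissible gains. Both statements then follow from Lemma 3. The first two steps are written for general $m$, for later use.

*Step 1: signatures.* For $J\subseteq[\nu]$ let $S(J)=\bigcup_{j\in J}T_j$. This is a capable coalition when $J\neq\emptyset$. The *signature* of $J$ consists of $|S(J)|$ and, for each of the $m$ online modes, the three sums
$$
\sum_{i\in S(J)}F_i,\qquad\sum_{\text{sensors }i\in S(J)}G_i,\qquad\sum_{\text{actuators }i\in S(J)}K_i.
$$
Signatures add over disjoint unions. Each entry of each sum takes at most $2N4^b+1$ values, so the number of signatures is at most
$$
(N+1)(2N4^b+1)^{m(d^2+2d)}\le(3N4^b)^{m(d+1)^2}\le2^{12\Sigma}. \tag{9}
$$

*Step 2: sunflowers.* Suppose $p\ge3$ sets with the same signature form a sunflower. Subtracting the signature of the core shows that the petals $P_1,\dots,P_p$ have equal signatures. At most one petal is empty and the numbers $|S(P_j)|$ agree, so none is empty.

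The signature of $P_1\cup\dots\cup P_k$ is $k$ times that of $P_1$. In any fixed mode, the averages in (4) are therefore independent of $k$, while the sum in (4) is proportional to $k$. Thus, in that mode, the averaged matrix of $S(P_1\cup\dots\cup P_k)$ is $M(k)$, with $F,G,K$ independent of $k$.

*Step 3: counting.* Now let $m=1$. By Lemma 2 with $(k_1,k_2,k_3)=(1,2,3)$, no 3-sunflower has a common signature. Applying (F1) to each signature class and using (9),
$$
2^\nu\le2^{12\Sigma}\cdot3(\nu+1)(3/2^{2/3})^\nu.
$$
Since $3(\nu+1)\le3N\le2^{3\Sigma}$, we obtain $15\Sigma\ge(5/3-\log3)\nu>0.08\,\nu$. This implies (7). ∎

**Remark 1.** On this plant the observer (3) has $d=2$. By (8), on the complete graph it cannot be universal unless some entry of the $K_i$ or $L_i$ has magnitude $2^{\Omega(N)}$.

### C. A Matching Construction

The construction has three parts. We express stabilizing gains through averages, recover $1/|S|$ from averages, and evaluate both with fast linear filters.

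Choose plant coordinates in which $A=\operatorname{diag}(A_+,A_-)$, where $A_-$ is Hurwitz and $A_+$ has its spectrum in the closed right half-plane. Let $\Pi=\operatorname{diag}(I,0)$, and let $B_{i+}$ and $C_{i+}$ be the blocks corresponding to $A_+$. Define
$$
X_{i+}=2\int_0^\infty e^{-(A_++I)t}B_{i+}B_{i+}^Te^{-(A_++I)^Tt}\,dt,\qquad X_i=\operatorname{diag}(X_{i+},I).
$$
Define $Y_i$ in the same way from $(A_+^T,C_{i+}^T)$. If $S$ is capable, the $A_+$ subsystem is controllable and observable from $S$, so $\langle X_i\rangle\succ0$ and $\langle Y_i\rangle\succ0$. Set
$$
U_S=\langle B_iB_i^T\rangle\Pi\langle X_i\rangle^{-1},\qquad V_S=\langle Y_i\rangle^{-1}\Pi\langle C_i^TC_i\rangle,
$$
$$
\Phi_S(\rho)=\begin{bmatrix}A&-\rho U_S\\V_S&A-U_S-V_S\end{bmatrix}.
$$
This is an observer-based loop whose input is scaled by $\rho$. Lemma 4 gives a tolerance on $\rho$ that does not depend on $N$.

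**Lemma 4.** There are $\delta\in(0,1)$ and $\Gamma_0$, depending only on $A$ and $\mathcal T$, such that $\Phi_S(\rho)$ is $\Gamma_0$-stable whenever $S$ is capable and $|\rho-1|\le\delta$.

*Proof.* The matrix $A-U_S$ is block triangular with diagonal blocks $A_-$ and $A'=A_+-\langle B_{i+}B_{i+}^T\rangle\langle X_{i+}\rangle^{-1}$. Averaging the identity $(A_++I)X_{i+}+X_{i+}(A_++I)^T=2B_{i+}B_{i+}^T$ gives
$$
A'\langle X_{i+}\rangle+\langle X_{i+}\rangle A'^T=-2\langle X_{i+}\rangle.
$$
Hence every eigenvalue of $A'$ has real part $-1$. The dual argument applies to $A-V_S$. The spectrum of $\Phi_S(1)$ is the union of those of $A-U_S$ and $A-V_S$, so it lies a fixed distance to the left of the imaginary axis.

Next we bound $U_S$. For a type $\tau\in\mathcal T$ put $R_\tau=X_\tau^{1/2}$. The range of $\Pi B_\tau$ lies in that of $X_\tau$, so $\Pi B_\tau=R_\tau E_\tau$ for some $E_\tau$. Let $p_\tau$ be the fraction of $S$ having type $\tau$. Let $R$ be the block row of the $R_\tau$, and let $D=\operatorname{diag}(p_\tau I_n)$. Then $\langle X_i\rangle=RDR^T$ and
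$$
U_S=\big[B_\tau E_\tau^T\big]_{\tau\in\mathcal T}\;DR^T(RDR^T)^{-1}.
$$
By (F4), $U_S$ is bounded independently of $S$ and $N$. By duality so is $V_S$.

The closure of the set of all $\Phi_S(1)$ is thus a compact set of Hurwitz matrices. Their resolvents are uniformly bounded on $\operatorname{Re}s\ge0$. Since $\|\Phi_S(\rho)-\Phi_S(1)\|=|\rho-1|\,\|U_S\|$, a Neumann series finishes the proof. ∎

To recover $1/|S|$, give the agents rapidly increasing weights $\omega_i$. The heaviest member of $S$ then dominates every average, and $\langle\omega_i\rangle^2/\langle\omega_i^2\rangle\approx1/|S|$. This uses $N$ levels of weight. Placing the agents in an $r\times r$ array reduces the number of levels by a factor of $r^2$ while using vectors of length only $r$.

Fix $r\in[N]$ and let $h=\lceil N/r^2\rceil$. Give the agents distinct labels $(g_i,j_i,\ell_i)\in[r]\times[r]\times[h]$, called row, column, and level. Let $\kappa\ge2$ be the least integer with $(\kappa/(\kappa-1))^2\le1+\delta/2$, and put
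$$
\omega_i=\kappa^{\ell_i},\qquad\bar\omega=\kappa^{2h},\qquad\lambda=4\bar\omega^2N^3/\delta.
$$
With $e_1,\dots,e_r$ the standard basis of $\mathbb R^r$, define
$$
W_i=\omega_ie_{g_i}e_{j_i}^T,\qquad q_i=\omega_i^2e_{g_i},\qquad\Delta_i=\omega_i^2\Big(e_{g_i}e_{g_i}^T+\lambda\sum_{g<g_i}e_ge_g^T\Big)+\lambda^{-1}I_r.
$$
The diagonal matrices $\Delta_i$ serve to suppress every row below the highest occupied one.

**Lemma 5.** For nonempty $S$, let $W,q,\Delta$ be the averages of $W_i,q_i,\Delta_i$, and let
$$
\theta_S=1_r^T\Delta^{-1}WW^T\Delta^{-1}q.
$$
Then $\big||S|\theta_S-1\big|\le\delta$.

*Proof.* Write $q(g)$ for the entries of $q$. We have $\Delta_{gg}=q(g)+\lambda\sum_{g'>g}q(g')+1/\lambda$ and
$$
\theta_S=\sum_{g,g'}\frac{(WW^T)_{gg'}\,q(g')}{\Delta_{gg}\Delta_{g'g'}}. \tag{10}
$$
All terms are nonnegative, and only rows occupied by members of $S$ contribute. For an occupied row, $1/N\le q(g)\le\bar\omega$.

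Let $a$ be the highest occupied row. The term $g=g'=a$ equals
$$
\frac{(WW^T)_{aa}}{q(a)}\left(\frac{q(a)}{q(a)+1/\lambda}\right)^2.
$$
Members of $S$ in one cell of the array have distinct levels. Sums over those members therefore satisfy
$$
\sum\omega_i^2\le\Big(\sum\omega_i\Big)^2\le(1+\delta/2)\sum\omega_i^2. \tag{11}
$$
Adding (11) over the cells of row $a$ shows that $|S|(WW^T)_{aa}/q(a)\in[1,1+\delta/2]$. The squared factor lies in $[1-2N/\lambda,1]\subseteq[1-\delta/2,1]$.

Every other nonzero term of (10) involves an occupied row below $a$, so its denominator is at least $\lambda/N^2$. The entries of $WW^T$ sum to at most $\langle\omega_i\rangle^2\le\bar\omega$. These terms thus total at most $\bar\omega^2N^2/\lambda=\delta/(4N)$. Hence $|S|\theta_S\in[1-\delta/2,1+3\delta/4]$. ∎

Lemma 6 is a singular perturbation estimate. We need its constants to be polynomial in $\Gamma$ and independent of dimension.

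**Lemma 6.** Let $\Gamma\ge1$, and let $M$ be a $2\times2$ block matrix whose blocks $M_{jk}$ have norm at most $\Gamma$. Suppose $M_{22}$ and $M_0=M_{11}-M_{12}M_{22}^{-1}M_{21}$ are $\Gamma$-stable. If $\mu\ge6\Gamma^8$ and $\|E\|\le1/(10\Gamma^5)$, then $\operatorname{diag}(I,\mu I)(M+E)$ is Hurwitz.

*Proof.* Let $\operatorname{Re}s\ge0$, and put
$$
T=\operatorname{diag}(sI,(s/\mu)I)-M,\qquad R=((s/\mu)I-M_{22})^{-1},\qquad Z=sI-M_{11}-M_{12}RM_{21}.
$$
Then $\|R\|\le\Gamma$. If $|s|\ge3\Gamma^3$, then $\|Z^{-1}\|\le1$. Otherwise, the identity $R+M_{22}^{-1}=(s/\mu)RM_{22}^{-1}$ gives
$$
\|Z-(sI-M_0)\|\le3\Gamma^7/\mu\le1/(2\Gamma),
$$
so $\|Z^{-1}\|\le2\Gamma$. In both cases
$$
T^{-1}=\begin{bmatrix}0&0\\0&R\end{bmatrix}+\begin{bmatrix}I\\RM_{21}\end{bmatrix}Z^{-1}\begin{bmatrix}I&M_{12}R\end{bmatrix}
$$
has norm at most $\Gamma+2\Gamma(1+\Gamma^2)^2\le9\Gamma^5$. Thus $T-E$ is invertible, and so is $\operatorname{diag}(I,\mu I)(T-E)=sI-\operatorname{diag}(I,\mu I)(M+E)$. ∎

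Theorem 2 assembles these parts.

**Theorem 2.** Fix $A\in\mathbb R^{n\times n}$ and a finite set $\mathcal T$ of channel types. There is a constant $c_1$ such that, for every $N$, every assignment of types, every graph, and every $r\in[N]$, there is a universal two-gain controller with
$$
d=3(r+1)n,\qquad b\le c_1\left(N/r^2+\log N\right).
$$
In particular, its size is $O(N)$ whenever $r\le\sqrt{N/\log N}$.

*Proof.* When $l_{ii}=0$, agent $i$ uses $\dot z_i=-z_i$ and $u_i=0$. For the online mode, split its state as $(\hat x,\zeta,\xi,\alpha,\beta,\gamma)$, with the first three parts in $\mathbb R^n$ and the last three in $\mathbb R^{rn}$. Omitting the coupling term of (2), the agent runs
$$
\begin{aligned}
\dot{\hat x}&=A\hat x-B_iB_i^T\Pi\xi+\zeta,\\
\dot\zeta&=\mu\big[-Y_i\zeta+\Pi C_i^T(y_i-C_i\hat x)\big],\\
\dot\xi&=\mu\big[-X_i\xi+\hat x\big],\\
\dot\alpha&=\mu\big[-(\Delta_i\otimes I_n)\alpha+(q_i\otimes I_n)\xi\big],\\
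\dot\beta&=\mu\big[-\beta+(W_i^T\otimes I_n)\alpha\big],\\
\dot\gamma&=\mu\big[-(\Delta_i\otimes I_n)\gamma+(W_i\otimes I_n)\beta\big],\\
u_i&=-B_i^T\Pi(1_r^T\otimes I_n)\gamma.
\end{aligned} \tag{12}
$$

Let $S$ be capable. Its averaged matrix is $\operatorname{diag}(I_{2n},\mu I)M$, where the slow state is $(x,\hat x)$ and $M$ does not depend on $\mu$. Setting the five averaged brackets to zero gives
$$
\zeta=V_S(x-\hat x),\qquad\xi=\langle X_i\rangle^{-1}\hat x,\qquad(1_r^T\otimes I_n)\gamma=\theta_S\xi.
$$
Hence $\sum_{i\in S}B_iu_i=-|S|\theta_SU_S\hat x$, and the reduced matrix is $M_0=\Phi_S(|S|\theta_S)$. By Lemmas 4 and 5 it is $\Gamma_0$-stable.

Call a quantity *moderate* if it is at most $2^{c(h+\log N)}$, with $c$ depending only on $A$ and $\mathcal T$. The blocks of $M$, and the coefficient matrices in (12) without the factor $\mu$, have moderate norms.

The matrix $N\langle X_i\rangle$ dominates the sum of the $X_\tau$ over the types present in $S$. That sum is one of finitely many positive definite matrices, so $\|\langle X_i\rangle^{-1}\|=O(N)$. Likewise $\|\langle Y_i\rangle^{-1}\|=O(N)$, and by definition $\|\Delta^{-1}\|\le\lambda$.

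Thus $M_{22}$ is block triangular with five symmetric negative definite diagonal blocks, each having a moderate inverse. On $\operatorname{Re}s\ge0$, expanding its resolvent about the block diagonal gives at most five terms, each of moderate norm. The hypotheses of Lemma 6 therefore hold with one moderate $\Gamma$ for all capable $S$.

Take $\mu=6\Gamma^8$ and round every entry of the online matrices to a multiple of $2^{-b}$. The averaged matrix changes by $\operatorname{diag}(I,\mu I)E$ with $\|E\|=O(Nd\,2^{-b})$. For a suitable $b=O(h+\log N)$, this is at most $1/(10\Gamma^5)$ and all entries are at most $2^b$ in magnitude. By Lemma 6, every capable coalition then has a Hurwitz averaged matrix. There are finitely many coalitions, so Lemma 1 supplies a common $\eta_0$. ∎

Together, Theorems 1 and 2 show that on the complete graph the least worst-case size of a universal two-gain controller is $\Theta(N)$. At order $6n$, the least worst-case gain magnitude is $2^{\Theta(N)}$. If the word length is limited to a sufficiently large constant times $\log N$, the least worst-case order is $\Theta(\sqrt{N/\log N})$. The order is also the dimension of the signal that each agent transmits.

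**Remark 2.** Sparse graphs can be much cheaper. Suppose the agents can be given levels in $[h]$ so that every coalition has a unique member of highest level. The least such $h$ is the tree-depth of the graph. Take $r=1$ and $\kappa=\lceil5N/\delta\rceil$. Then (11) still holds, since $(1+N/\kappa)^2\le1+\delta/2$, and the same proof gives order $6n$ and word length $O(h\log N)$. On a tree, repeatedly removing centroids gives $h\le1+\log N$, so size $O(\log^2N)$ suffices.

### D. Additional Gains

On the complete graph an online agent can read the coalition size from $l_{ii}$. Theorem 3 shows how many gains are needed to exploit this.

**Theorem 3.** Let $\bar{\mathcal G}$ be complete.

1. For fixed $A$ and $\mathcal T$, there is a universal controller with $m=O(\log N)$, order $3n$, and word length $O(\log N)$.
2. For the plant of Theorem 1 with $\nu=\lfloor N/2\rfloor$, every universal controller (2) of word length $b$ satisfies the first inequality below. Every universal controller (2) with real online gains bounded by $H\ge2$ satisfies the second. Here $c>0$ is absolute.
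$$
md^2(b+\log N)\ge\frac{cN}{4^m\log N},\qquad md^3\log(NdH)\ge\frac{cN}{4^m\log N}.
$$

In particular, for that plant, if $d$ and $\log H$ are bounded by fixed powers of $\log N$, then $m\ge(\frac12-o(1))\log N$.

*Proof.* For the first part take $\sigma(\ell)=\lceil\log_{1+\delta}(\ell+1)\rceil$. Delete $\alpha,\beta,\gamma$ from (12) and use
$$
u_i=-(1+\delta)^{-\sigma(l_{ii})}B_i^T\Pi\xi.
$$
Since $l_{ii}+1=|S|$, the reduced matrix is $\Phi_S(\rho)$ with $1/(1+\delta)<\rho\le1$. The rest of the proof of Theorem 2 applies with $\Gamma$ polynomial in $N$.

For the second part, by Lemma 3 it suffices to prove the first inequality for admissible gains. Put $p=4^m$, and suppose a $p$-sunflower has a common signature. Form the unions of its first $k$ petals for $k=1,2,4,\dots,4^m$. In each of the resulting $2m+1$ coalitions all agents use one mode, so three of the coalitions use the same mode.

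By Step 2 in the proof of Theorem 1, their averaged matrices are $M(k_1),M(k_2),M(k_3)$ with $k_2\ge2k_1$ and $k_3\ge2k_2$. This contradicts Lemma 2. Hence no signature class contains a $p$-sunflower.

Let $t=\lfloor\nu/(2c_*p\log N)\rfloor$, where we may assume $c_*\ge1$. If $t\ge2$, then
$$
\binom{\nu}{t}\ge(\nu/t)^t\ge2^t(c_*p\log t)^t.
$$
By (F2) there are at least $2^t$ signatures, and (9) gives $t\le12\Sigma$. This also holds when $t\le1$, because $\Sigma\ge1$. Therefore $\nu/(2c_*4^m\log N)\le t+1\le13\Sigma$. ∎

### E. Changing the Online Coalition

A universal controller allows the online duty to pass from one capable coalition to another by the usual dwell-time argument. Fix $\eta\ge\eta_0$. Suppose time consists of sessions of length at least $t_s$, each with one capable coalition online, separated by gaps of length at most $t_g$ with arbitrary connections.

There are finitely many closed-loop matrices. Let $\bar a$ bound their norms, and let those of capable coalitions satisfy $\|e^{Mt}\|\le ce^{-at}$ with $c\ge1$ and $a>0$. Choose $t_s$ so that $ce^{(\bar a+a)t_g}\le e^{at_s/2}$. A gap and the following session, of total length $t$, then contract the state by $e^{-at/2}$. The closed loop is therefore exponentially stable, and it is ultimately bounded under bounded disturbances.

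Theorem 4 explains why Definition 2 involves only one coalition at a time. Its proof is a parity argument of the kind used for strong stabilization [15].

**Theorem 4.** For the plant (5), let $S_1$ and $S_2$ be disjoint capable coalitions with no edge between them. No controller (2), for any $m$, $d$, and $\eta$, makes the closed loop Hurwitz for all three online sets $S_1$, $S_2$, and $S_1\cup S_2$.

*Proof.* Let $f_j$ be the characteristic polynomial of the coupled controllers in $S_j$, with the plant removed. It does not depend on whether the other coalition is online.

We have $\det(9I-A)=-9$ and $C_i(9I-A)^{-1}B_k=0$ for all agents $i,k$. By a Schur complement, the characteristic polynomials of the plant together with the online controllers take the values
$$
-9f_1(9),\qquad-9f_2(9),\qquad-9f_1(9)f_2(9)
$$
at $s=9$ in the three cases. A real monic Hurwitz polynomial is positive at $9$, and these three numbers cannot all be positive. ∎

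## IV. Example

The obstruction can be checked by hand with six agents. Take (5) with three sensors and three actuators on the complete graph. The gains
$$
K_\circ=\begin{bmatrix}-1&-12\end{bmatrix},\qquad L_\circ=\begin{bmatrix}109/9&121\end{bmatrix}^T
$$
give both $A+B_\circ K_\circ$ and $A-L_\circ C_\circ$ the characteristic polynomial $(s+1)^2$. Use the observer (3), with $K_i=K_\circ/3$ at each actuator, $L_i=L_\circ/3$ at each sensor, and the remaining gains zero.

Suppose $k$ sensors and $k$ actuators are online. The averaged controller has state matrix $A+B_\circ K_\circ-L_\circ C_\circ$ for every $k$, with characteristic polynomial $f(s)=s^2+14s-11863/9$. By (6),
$$
\chi_k(s)=\Big(1-\frac k3\Big)s(s-10)f(s)+\frac k3(s+1)^4.
$$
With everyone online, $\chi_3=(s+1)^4$, as designed. With one sensor and one actuator online,
$$
3\chi_1(20)=-400\cdot\frac{5743}{9}+21^4<0.
$$
For large $\eta$, this capable pair therefore produces an eigenvalue with real part above $20$, more than twice the unstable open-loop pole.

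Theorem 1 shows that, as the network grows, unequal gains cannot make this observer universal unless they are exponentially large. Theorem 2 gives a universal two-gain controller of order $12$ for every $N$, with exponentially large gains. Theorem 3 gives order $6$ with $O(\log N)$ gains of polynomial magnitude.

## V. Conclusion

Two gains per agent are enough for every capable coalition to stabilize a linear plant, one coalition at a time. For strongly coupled controllers of the form (2) on the complete graph, with a fixed state matrix and finitely many channel types, the worst-case cost is $d^2(b+\log N)=\Theta(N)$. At fixed order this forces exponentially large gains. With a common schedule, $\Theta(\log N)$ gains per agent are needed in the worst case, and suffice, to bring the magnitudes down to polynomial size.

The lower bounds of Theorems 1 and 3 do not cover a coupling gain tuned to one finite value, uncoupled private states, or gains recomputed online as in [5]. On general graphs a gap remains between the clique minors of Theorem 1 and the tree-depth of Remark 2, and the planar grid is a natural next case. We have also not designed a local trigger that chooses which coalition goes online, or bounded the noise sensitivity of (12).
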